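\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\dd}{\mathrm d}
\newcommand{\tp}{\mathrm t}
\newcommand{\bt}{\mathrm b}
\newcommand{\one}{\mathbf 1}

\title{\bf The sample size needed to cluster across groups that differ subtly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In grouped data, a cluster often moves slightly from one group to the next. Models that share clusters exactly then break them apart as the sample grows, and more flexible models give answers that depend on the prior. We determine when the data themselves settle the clustering. Consider $g$ groups of $n$ real observations, made of $K$ clusters of unknown shape, $2\le K<g$, with generic proportions and generic displacements of size $\delta\to0$. The displacements can be detected once $n\delta^2\to\infty$. We prove that the clusters can be recovered if and only if
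\[
n\delta^{2r}\to\infty,\qquad r=2+\Big\lfloor\frac{2(K-1)}{g-K}\Big\rfloor .
\]
The threshold falls from $\delta^{-4K}$ with $K+1$ groups to $\delta^{-4}$ with $3K-1$ groups or more. There is therefore always a range of sample sizes in which exact sharing is refuted and no method can recover the clusters. Above the threshold, recovery requires no separation of the clusters and no knowledge of $\delta$, and we obtain the optimal rates for the cluster proportions and densities.
\end{abstract}

\section{Introduction}

Data collected in several related groups are commonly described by mixtures that contain the same clusters in different proportions. In the hierarchical Dirichlet process (HDP) of \citet{Teh}, each cluster has exactly the same distribution in all groups. \citet{CBCG} illustrate what happens when this is only approximately true. In their simulated example the cluster means differ a little between groups. With a small sample the HDP finds the clusters and misses the densities, and with a large sample it finds the densities and splits the clusters.

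To remove this conflict they introduce the hierarchical shot-noise Cox process (HSNCP) mixture. Its clusters have nonparametric shapes and may move between groups. The evidence that it recovers the clusters is numerical, and the authors report that the clustering is very sensitive to the prior on the spread of the atoms. This raises a question that comes before the choice of any prior. If the clusters have unknown shapes and move only slightly, how many observations are needed before the data determine them?

We answer this question for clusters that move by translation, and for all numbers of groups and clusters. Let $\delta$ be the size of the translations and $n$ the number of observations per group. There are three regimes, separated by $\delta^{-2}$ and $\delta^{-2r}$, where $r=2+\lfloor 2(K-1)/(g-K)\rfloor$.
\begin{itemize}
\item[$(i)$] For $n\lesssim\delta^{-2}$, exact sharing cannot be reliably rejected.
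\item[$(ii)$] For $\delta^{-2}\ll n\lesssim\delta^{-2r}$, exact sharing of $K$ clusters is rejected, and yet not even the cluster proportions can be estimated consistently.
\item[$(iii)$] For $n\gg\delta^{-2r}$, the clusters can be recovered however much they overlap.
\end{itemize}
The exponent is exact and there are no logarithmic gaps. In regime $(ii)$, the gap between fitting the densities and finding the clusters belongs to the statistical problem, whatever the prior. In regime $(iii)$, the differences that break the HDP are what makes the clusters recoverable.

Mixtures with nonparametric components are identifiable only under additional structure, such as separation \citep{Aragam} or repeated draws from one component \citep{VS}. When the components are shared exactly and only the proportions vary, they are in general partially identified \citep{HKS}; see \citet{FKS} for estimation with exactly shared components. The idea that component-specific shifts give identification is not ours. \citet{HHL} put it forward in factor analysis. \citet{KL}, the closest earlier work, prove it for mixtures whose components are shifted by a continuous covariate, and construct an estimator with a polynomial rate. Both papers keep the shifts fixed. To our knowledge, the way in which the required sample size depends on their magnitude, and on the number of groups, has not been determined before.

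Our proofs follow a principle known from parametric mixtures \citep{Chen,HK} and from orbit recovery \citep{Bandeira}: in a nearly singular model, the sample complexity is set by the first order of an expansion that identifies the parameter. The distinction between local and unique identification also appears in the last of these papers. Here the expansion is that of a transfer matrix between groups, from which the unknown shapes cancel. The main work is to find the identifying order. For this we adapt the tangency method used for secant varieties and tensor decompositions \citep{CC,CO}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:theory} states the algebraic result, the threshold and the rates. Section~\ref{sec:inference} presents the estimator and an inverse bound, which also applies to posterior distributions. A discussion follows, and all proofs are in the supplementary material.

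\section{Shifted mixtures for grouped data}\label{sec:model}

\subsection{The model}

Fix $K\ge2$ and $g=K+m$ with $m\ge1$. (If $g\le K$, any data can be fitted by giving each group its own cluster.) We observe independent real variables $Y_{\ell i}$, for $\ell=1,\dots,g$ and $i=1,\dots,n$, where $Y_{\ell i}$ has density
\begin{equation}\label{eq:model}
p_\ell(y)=\sum_{j=1}^K q_{\ell j}(y),\qquad q_{\ell j}(y)=w_{\ell j}\,f_j(y-\delta h_{\ell j}).
\end{equation}
The \emph{shapes} $f=(f_1,\dots,f_K)$ are unknown probability densities. The matrix $W=(w_{\ell j})$ has positive entries and unit row sums. The matrix $H=(h_{\ell j})$ has zero first row, so that $f_j$ is the density of cluster $j$ in group $1$.

We call $\xi=(W,H)$ a \emph{configuration}. The set $\X$ of configurations is an open subset of an affine space of dimension $2gK-g-K$. Its closure $\bar\X$ allows zero weights. A \emph{relabeling} permutes the columns of $W$ and $H$ together with the shapes. We write $|\cdot|$ for the largest absolute entry of an array, and $c,C$ for positive constants whose values may change.

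\subsection{Clustering in shifted mixtures}

An observation $y$ from group $\ell$ belongs to cluster $j$ with probability $q_{\ell j}(y)/p_\ell(y)$. We therefore measure the error of an estimated clustering by
\[
\mathcal L(\hat q,q)=\min_\pi\sum_{\ell,j}\|\hat q_{\ell\pi(j)}-q_{\ell j}\|_1,
\]
where one permutation $\pi$ serves for all groups. This loss bounds the error in the proportions. It also bounds the excess misclassification probability of the rule $\arg\max_j\hat q_{\ell j}(y)$ over the Bayes rule. All errors below are understood up to relabeling.

Two integers govern the results:
\begin{equation}\label{eq:r}
r_0=1+\Big\lceil\frac{2(K-1)}{m}\Big\rceil,\qquad r=2+\Big\lfloor\frac{2(K-1)}{m}\Big\rfloor .
\end{equation}
They are the least $k$ with $m(k-1)\ge2(K-1)$ and with $m(k-1)>2(K-1)$, respectively. Thus $r=r_0+1$ if $m$ divides $2(K-1)$, and $r=r_0$ otherwise.

Let $\varphi_j$ be the characteristic function of $f_j$. We use two conditions on the shapes.
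\begin{itemize}
\item[(I)] The functions $t^k\varphi_j(t)$, for $0\le k\le r$ and $1\le j\le K$, are linearly independent.
\item[(O)] The $f_j$ are positive and $r$ times continuously differentiable, and $|f_j^{(k)}|\le Cf_i$ for all $i,j$ and $0\le k\le r$.
\end{itemize}
Condition (I) is the analogue of strong identifiability in \citet{Chen} and \citet{HK}. It holds for distinct translates of any density, and it imposes no smoothness, tail or separation requirement. The overlap condition (O) is needed only for lower bounds. Distinct translates of a Student density satisfy both conditions. So do arbitrary smooth, compactly supported shapes after contamination by a small amount of such translates. Hence the shapes satisfying (I) and (O) are dense in $L^1$.

\subsection{The transfer matrix}

Put $A(s)=(w_{\ell j}e^{sh_{\ell j}})$. The characteristic functions of the groups form the vector $\psi(t)=A(\mathrm i\delta t)\varphi(t)$. Let the subscripts $\tp$ and $\bt$ denote the top $K$ and the bottom $m$ rows of a matrix or vector. If $W_\tp$ is invertible, define for $s$ near zero
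\[
B(s)=A_\bt(s)A_\tp(s)^{-1}=\sum_{k\ge0}B_k(\xi)s^k,\qquad J_k(\xi)=\big(B_0(\xi),\dots,B_k(\xi)\big).
\]
These quantities do not change under relabeling. For small $\delta t$ we have
\begin{equation}\label{eq:transfer}
\psi_\bt(t)=B(\mathrm i\delta t)\,\psi_\tp(t).
\end{equation}
The shapes do not appear in \eqref{eq:transfer}, and $B_k$ enters it with a factor $\delta^k$.

\section{Theoretical properties of shifted mixtures}\label{sec:theory}

\subsection{The identifying order}

The first result says how many Taylor coefficients of $B$ are needed to determine the configuration.

\begin{theorem}\label{thm:jets}
There is a proper algebraic subset $\Z$ of $\X$, depending only on $g$ and $K$, such that for every $\xi\in\X\setminus\Z$ the block $W_\tp$ is invertible, $B_1(\xi)\ne0$, and the following hold.
\begin{itemize}
\item[$(i)$] The derivative of $J_{r_0}$ at $\xi$ is injective.
\item[$(ii)$] If $\xi'\in\bar\X$ has $W'_\tp$ invertible and $J_r(\xi')=J_r(\xi)$, then $\xi'$ is a relabeling of $\xi$.
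\item[$(iii)$] There is a smooth curve through $\xi$ on which $J_{r_0-1}$ is constant and on which $W$ has nonzero velocity at $\xi$.
\end{itemize}
Moreover:
\begin{itemize}
\item[$(iv)$] If $r=r_0+1$, then for every $\eta>0$ and every null set $\Z'\supset\Z$ there are $\xi,\xi'\in\X\setminus\Z'$ with $J_{r-1}(\xi)=J_{r-1}(\xi')$ and $0<|(W'_\tp)^{-1}W_\tp-I|<\eta$.
\end{itemize}
\end{theorem}

The set $\Z$ is closed and has measure zero, so a configuration drawn from any absolutely continuous law avoids it. We call $(\xi,f)$ a \emph{regular pair} if $\xi\in\X\setminus\Z$ and $f$ satisfies (I). A \emph{regular sequence} is a sequence $(\xi_n,f_n)$ that converges to a regular pair, with the shapes converging in $L^1$. At sample size $n$, the data follow \eqref{eq:model} with parameters $(\xi_n,f_n,\delta_n)$. A property that holds along every regular sequence holds locally uniformly.

\subsection{The clustering threshold}

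\begin{theorem}\label{thm:threshold}
Let $\delta_n\to0$.
\begin{itemize}
\item[$(i)$] If $n\delta_n^{2r}\to\infty$, there is an estimator $\hat q$, not depending on $\delta_n$, such that $\mathcal L(\hat q,q_n)\to0$ in probability along every regular sequence.
\item[$(ii)$] Otherwise, no estimator of $W$ is consistent along every regular sequence, even if $\delta_n$ is known. More precisely, let $f$ satisfy {\rm(I)} and {\rm(O)}. There are $\xi\notin\Z$ and a regular sequence $(\xi',f'_n)$ such that no estimator is consistent both at $(\xi,f)$ and along $(\xi',f'_n)$. If $n\delta_n^{2r_0}\not\to\infty$, every $\xi\notin\Z$ has this property.
\end{itemize}
Part $(ii)$ remains true if $\Z$ is replaced by any larger closed null set.
\end{theorem}

The differences between groups become visible much earlier. By \emph{exact sharing} we mean the hypothesis that \eqref{eq:model} holds with $H=0$, for some weights and some $K$ shapes.

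\begin{proposition}\label{prop:detect}
Let $\delta_n\to0$ and $0<\alpha<1$. If $n\delta_n^2\to\infty$, some test of exact sharing has level $\alpha$ and power tending to one along every regular sequence. Otherwise, no test of level $\alpha$ has power tending to one at a regular pair that satisfies {\rm(O)}.
\end{proposition}

Since $r\ge2$, the two thresholds never coincide.

\begin{example}[Few clusters]
For $K=2$, the threshold is $\delta^{-8}$ with three groups, $\delta^{-6}$ with four, and $\delta^{-4}$ with five or more. For $K=3$ and $g=4,5,6,7,8$, it is $\delta^{-12},\delta^{-8},\delta^{-6},\delta^{-6},\delta^{-4}$. One more group can thus save a power of $\delta$ in the total sample size.
\end{example}

\begin{example}[The two extremes]
For $g=K+1$ the threshold is $\delta^{-4K}$. It equals $\delta^{-4}$ exactly when $g\ge3K-1$. With $25$ groups, as in the galaxy data of \citet{CBCG}, this covers up to eight clusters.
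\end{example}

\subsection{Optimal rates}

Let $\mathcal S^\beta$ be the $L^2$ Sobolev space of order $\beta$.

\begin{theorem}\label{thm:rates}
Let $\delta_n\to0$ and $n\delta_n^{2r}\to\infty$. Fix $\beta\ge r_0$, and put $\eta_n=n^{-1/2}\delta_n^{-r_0}$ and $\epsilon_n=n^{-\beta/(2\beta+1)}$.
\begin{itemize}
\item[$(i)$] The estimators $\hat W$ of the proportions and $\hat\Theta$ of the shifts, defined in Section~\ref{sec:estimator}, satisfy along every regular sequence
\[
|\hat W-W_n|+|\delta_n^{-1}\hat\Theta-H_n|=O_P(\eta_n).
\]
\item[$(ii)$] There is an estimator $\hat f$ with the following property for almost every $\xi$. Along every regular sequence with $|\xi_n-\xi|=O(\eta_n)$ and with $f_n$ bounded in $\mathcal S^\beta$,
\[
\max_j\|\hat f_j-f_{nj}\|_2=O_P(\epsilon_n+\eta_n).
\]
\item[$(iii)$] Let $(\xi,f)$ be a regular pair that satisfies {\rm(O)}, with $f_j\in\mathcal S^{\beta+r}$ for all $j$. No estimator of $W$ has error $o_P(\eta_n)$, and no estimator of $f$ has $L^2$ error $o_P(\epsilon_n+\eta_n)$, along all the sequences in $(ii)$ that converge to $(\xi,f)$.
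\end{itemize}
\end{theorem}

The term $\epsilon_n$ is the rate available when the cluster labels are observed. Not observing them costs nothing in rate exactly when $\eta_n=O(\epsilon_n)$. When $r=r_0+1$, the error $\eta_n$ is already of order $\delta_n$ at the threshold. Just below it, the obstacle is a separate configuration that fits the data equally well.

\section{Inference on shifted mixtures}\label{sec:inference}

\subsection{An inverse bound}

Let $\nu$ be the standard normal law. For two vectors of distributions with characteristic functions $\psi$ and $\psi'$, put
\[
D(p,p')^2=\sum_{\ell=1}^g\int|\psi_\ell-\psi'_\ell|^2\,\dd\nu .
\]

\begin{theorem}\label{thm:inverse}
Let $(\xi^\circ,f^\circ)$ be a regular pair and $L>0$. There are $\varepsilon,C>0$ with the following property. Let $0<\delta\le\varepsilon$ and $|\xi-\xi^\circ|+\sum_j\|f_j-f^\circ_j\|_1\le\varepsilon$. Let $\xi'\in\bar\X$ satisfy $|H'|\le L$, and let $f'$ be any shapes. If the corresponding densities \eqref{eq:model} satisfy $D(p,p')\le\varepsilon\delta^r$, then after relabeling
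\[
|\xi'-\xi|\le C\delta^{-r_0}D(p,p').
\]
\end{theorem}

Since $D(p,p')\le\sum_\ell\|p_\ell-p'_\ell\|_1$, the theorem turns posterior contraction for densities into contraction for clusters. Consider any prior on model \eqref{eq:model} and data from a regular sequence. Suppose that the posterior concentrates on shifts of size $O(\delta_n)$ and on group densities within $L^1$ distance $\rho_n=o(\delta_n^r)$ of the truth. Then it concentrates on proportions within $O(\rho_n\delta_n^{-r_0})$ of the truth.

\subsection{The estimator}\label{sec:estimator}

Let $\mathbb P_n$ be the vector of empirical distributions of the groups. A \emph{candidate} consists of a nonnegative matrix $W'$ with unit row sums, a matrix $\Theta'$ with zero first row, and shapes $f'$. It defines $p'_\ell=\sum_jw'_{\ell j}f'_j(\cdot-\theta'_{\ell j})$. We take $(\hat W,\hat\Theta)$ from a candidate that minimizes
\begin{equation}\label{eq:criterion}
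\big\{D(p',\mathbb P_n)^2+n^{-1}\big\}\big\{|\Theta'|+n^{-1/2}\big\}
\end{equation}
within a factor of two. The criterion is continuous and bounded away from zero, so a measurable choice can be made from a countable dense set of candidates. The second factor keeps the fitted shifts of order $\delta_n$ without any tuning parameter.

\section{Discussion}

The lower bounds hold for every function of the data, including posterior summaries under the HDP and the HSNCP. Below the threshold, overlapping clusters admit different decompositions that the data cannot reliably separate. A method that confidently selects one of them relies on its prior or on further assumptions, such as a parametric form or separation. This agrees with the prior sensitivity reported by \citet{CBCG}. We do not claim that the HSNCP posterior attains the threshold.

Our results concern univariate data, a known number of clusters and generic configurations. In particular, they exclude proportions that are identical in all groups. The constants depend on the limiting configuration and shapes, and we have not studied the cost of minimizing \eqref{eq:criterion}. For multivariate data, the proof of Lemma~\ref{lem:rigid} leads to interpolation at double points in several variables, and the exact exponent remains open.

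\clearpage
\begin{center}\Large\bf Supplementary material\end{center}
\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:jets}}

We need some notation and three lemmas. For $k\ge1$, let $R=\C[s]/(s^{k+1})$, and let $E\subset R$ be the complex span of $1$ and $s$. An \emph{exponential} is an element $ve^{\kappa s}$ of $R$, with weight $v\in\C$ and shift $\kappa\in\C$.

The polynomials $Q$ of degree at most $k$ form the dual space of $R$, with
\[
\langle Q,(\alpha+\beta s)e^{\kappa s}\rangle=\alpha Q(\kappa)+\beta Q'(\kappa).
\]
By Hermite interpolation, if $\kappa_1,\dots,\kappa_N$ are distinct and $2N\le k+1$, then the sum $\sum_ie^{\kappa_is}E$ is direct, even modulo $s^{2N}$. Its nonzero elements therefore vanish at $0$ to the orders $0,\dots,2N-1$ and to no others.

We consider $g\times K$ matrices $A=(a_{\ell j})=(w_{\ell j}e^{sh_{\ell j}})$ with complex parameters and with $W_\tp$ invertible. \emph{Generic} means outside a proper algebraic set of parameters. Let $a_j$ be the $j$th column, and put
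\[
M=AR^K=\{x\in R^g:x_\bt=Bx_\tp\},\qquad T_j=\prod_{\ell=1}^g e^{sh_{\ell j}}E .
\]
The space $M$ and the array $J_k$ determine each other. For a vector $y$ of exponentials, define $T_y$ in the same way from its shifts. The intersection $T_j\cap M$ always contains the two-dimensional space $Ea_j$. We call column $j$ \emph{rigid} if $T_j\cap M=Ea_j$. This is a Zariski open condition.

A \emph{test matrix} has first column $\one$ and first row $(1,0,\dots,0)$. For $2\le j\le K$, its $j$th row has ones in columns $1$ and $j$ and zeros elsewhere. All shifts in its top block are zero. For a test matrix, $Ac\in T_1=E^g$ if and only if $c\in E^K$ and
\begin{equation}\label{eq:system}
\sum_{j\ge2}a_{\ell j}c_j\in E\qquad\text{for all }\ell>K .
\end{equation}
So column $1$ is rigid if and only if \eqref{eq:system} forces $c_2=\dots=c_K=0$.

\begin{lemma}\label{lem:rigid}
If $m(k-1)\ge2(K-1)$, every column of a generic matrix is rigid.
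\end{lemma}

\begin{proof}
By openness and symmetry, it suffices to find one test matrix whose first column is rigid. In each bottom row, give distinct nonzero shifts to the nonzero entries in columns $j\ge2$. If a row has at most $\lfloor(k-1)/2\rfloor$ such entries, Hermite interpolation forces the corresponding $c_j$ to vanish. We say that the row \emph{removes} these columns.

For even $k$, two rows can remove one further column. Give each of them at most $(k-2)/2$ columns of its own, and give both a nonzero entry in a common column $j_0$. Write $c_{j_0}=\alpha+\beta s$. Pair row $\ell$ of \eqref{eq:system} with $Q_\ell(x)=x^2\prod_j(x-h_{\ell j})^2$, where the product runs over the row's own columns. This gives
\[
\alpha+\beta\,(Q'_\ell/Q_\ell)(h_{\ell j_0})=0 .
\]
Choose the two shifts $h_{\ell j_0}$ so that the two coefficients of $\beta$ differ. Then $c_{j_0}=0$, and the other unknowns of these rows vanish as before.

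For either parity of $k$, we conclude that $m$ rows can remove any number of columns up to $\lfloor m(k-1)/2\rfloor$. This is at least $K-1$.
\end{proof}

\begin{lemma}\label{lem:unique}
If $m(k-1)>2(K-1)$ and $A$ is generic, then every nonzero vector of exponentials in $M$ is a column of $A$ multiplied by an exponential.
\end{lemma}

\begin{proof}
\emph{Step 1: a special matrix.} Let $\mathcal C=\{ve^{\kappa s}\}\cup\{vs^k\}\subset R$. This is the closed, two-dimensional cone over the rational normal curve of degree $k$. Any $k+1$ distinct points of that curve are linearly independent.

Let $\mathcal F$ be the family of matrices whose top block has zero shifts, and let $V=E^K\times\{0\}^m$. On $\mathcal F$ we have $V\subset T_j$ for every $j$. We claim that a generic member of $\mathcal F$ has three properties:
\begin{itemize}
\item[(a)] every column is rigid;
\item[(b)] if $b\in R$ and $bV\subset T_i+M$ for some $i$, then $b$ is constant;
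\item[(c)] if $\gamma\in\C^K$ and $A\gamma\in\mathcal C^g$, then $\gamma$ has at most one nonzero entry.
\end{itemize}
Property (a) holds because $\mathcal F$ contains the test matrices and is invariant under permutations of the columns.

For (b), it suffices to take $i=1$. The solutions $b$ form a linear space that contains the constants. Where column $1$ is rigid, $T_1+M$ has constant dimension, so it is an open condition that this space of solutions has dimension one. We therefore need only one example.

Since $\lfloor(k-2)/2\rfloor+\lfloor(m-1)(k-1)/2\rfloor=\lfloor(m(k-1)-1)/2\rfloor\ge K-1$, we can build the test matrix of Lemma~\ref{lem:rigid} so that its last row has $N\le k/2$ nonzero entries, counting the first. Put $S=\sum_ja_{gj}E$, and suppose that $bV\subset T_1+M$. For $c\in E^K$, write $b\,(A_\tp c,0)=x+Ac'$ with $x\in E^g$. The top rows give $c'-bc\in E^K$. The last row then gives $b\sum_ja_{gj}c_j\in S$. Hence $bS\subset S$.

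Suppose that $b-b(0)$ vanishes to an order $d\in\{1,\dots,k\}$. Multiply it by an element of $S$ of order $\min(2N-1,k-d)$. The result is a nonzero element of $S$ of order $\min(2N-1+d,k)\ge2N$, which is impossible. So $b$ is constant.

For (c), we may assume that each bottom row has nonzero weights and distinct shifts. If $\gamma$ has between $2$ and $k$ nonzero entries, then $(A\gamma)_g\in\mathcal C$ would be a nontrivial relation among at most $k+1$ points of the curve. If $\gamma$ has more than $k$ nonzero entries, then for fixed shifts the linear map from the weights of a bottom row $\ell$ to $(A\gamma)_\ell\in R$ is onto. Each bottom row then imposes a condition of codimension $k-1$ on its own parameters. As $\gamma$ varies in a projective space of dimension $K-1$, the exceptional matrices have codimension at least $m(k-1)-(K-1)>0$.

This proves the claim. Fix $A^*\in\mathcal F$ with nonzero weights and with properties (a)--(c).

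\emph{Step 2: a tangency condition.} Suppose that the lemma is false. Consider the triples $(A,y,c)$ in which $A$ has nonzero weights and rigid columns, and $y=Ac$ is a nonzero vector of exponentials that is not an exponential multiple of a column. Here $y$ is described by its weights and shifts.

These triples form a constructible set whose projection to the parameters of $A$ is Zariski dense. Split it into finitely many smooth irreducible varieties. One of them projects dominantly. By generic smoothness, a generic $A$ is the image of a triple at which this projection is a submersion.

At such a triple, every variation $\dot A$ extends to a variation of $y=Ac$. Therefore $\dot Ac=\dot y-A\dot c\in T_y+M$. The variations of column $j$ fill $T_j$, so that
\[
c_jT_j\subset T_y+M\qquad\text{for all }j.
\]
Since $y(0)\ne0$, some $c_i$ is a unit of $R$, and the subspace $Ey$ of $T_y\cap M$ has dimension two. By the rigidity of column $i$,
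\[
\dim(T_y+M)\le\dim M+2g-2=\dim(T_i+M)=\dim(c_iT_i+M).
\]
Hence $T_y+M=c_i(T_i+M)$. The vector $b=c/c_i$ thus satisfies
\begin{equation}\label{eq:tangency}
b_jT_j\subset T_i+M\qquad\text{for all }j .
\end{equation}

\emph{Step 3: specialization.} Choose triples $(A^N,y^N,c^N)$ as in Step 2 with $A^N\to A^*$. Along a subsequence, the index $i$ is fixed and $b^N/|b^N|\to\gamma\ne0$. The dimension of $T_i+M$ is constant near $A^*$, so \eqref{eq:tangency} passes to the limit. By (b), $\gamma\in\C^K$.

Some top entry $(A^*\gamma)_\ell$ is therefore a nonzero constant. For large $N$ the entry $y^N_\ell$ is a unit, and
\[
y^N/y^N_\ell=A^Nb^N/(A^Nb^N)_\ell\longrightarrow A^*\gamma/(A^*\gamma)_\ell .
\]
The entries on the left are exponentials, so $A^*\gamma\in\mathcal C^g$. By (c), the limit is $a^*_j/a^*_{\ell j}$ for some $j$. This vector has nonzero weights, so the weights and the shifts of $y^N/y^N_\ell$ both converge.

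Now view $y\mapsto y_\bt-By_\tp$ as a function of the weights and shifts of a vector with $y_\ell=1$. For $A=A^*$, its derivative at $a^*_j/a^*_{\ell j}$ is injective by (a). The function is then injective on a fixed neighbourhood of that point, for all $A$ near $A^*$. For $A=A^N$ it vanishes at both $y^N/y^N_\ell$ and $a^N_j/a^N_{\ell j}$. These vectors coincide for large $N$, which contradicts the choice of $y^N$.
\end{proof}

\begin{lemma}\label{lem:extra}
Let $m(k-1)=2(K-1)$. There are a real matrix $A$ with nonnegative weights and a vector $y=Ac$ of real exponentials with positive weights such that $c_1(0)>0$, $c_2(0)\ne0$ and $T_y\cap M=Ey$.
\end{lemma}

\begin{proof}
Put $z=2e^s$. In each case below $y_1=1$. It therefore suffices to show that an element $Ac'$ of $T_y$ with zero first entry vanishes.

\emph{Case $k\ge3$ and $K\ge3$.} Take a test matrix with $a_{\ell3}=za_{\ell2}$ for all $\ell>K$, and let $c=(1,z-1,z^{-1}-1,0,\dots,0)$. Then $y=(1,z,z^{-1},1,\dots,1)$. The top rows give $c'_1=0$, $c'_2\in zE$, $c'_3\in z^{-1}E$, and $c'_j\in E$ for $j>3$. The bottom rows give system \eqref{eq:system} with the second and third unknowns exchanged. So we only need such a test matrix whose first column is rigid.

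For $k\ge5$, let one row remove both columns $2$ and $3$ in the construction of Lemma~\ref{lem:rigid}. For $k\in\{3,4\}$, use two rows, with $a_{\ell2}=e^s$ and $a_{\ell2}=e^{2s}$. If $k=4$, also give the second row the entry $e^{2s}$ in column $4$. In \eqref{eq:system}, the first of these rows says that $c_2+zc_3=e^{-s}(\alpha+\beta s)$ for some $\alpha,\beta$.
\begin{itemize}
\item If $k=3$, the second row gives $e^s(\alpha+\beta s)\in E$, so $\alpha=\beta=0$.
\item If $k=4$, pairing the first relation with $x^2(x-1)^2$ gives $\alpha=3\beta$. Pairing the second row with $x^2(x-2)^2$ gives $\alpha=0$.
\end{itemize}
In both cases Hermite interpolation shows that these two rows remove $k-1$ columns. The other $m-2$ rows remove the remaining columns as in Lemma~\ref{lem:rigid}.

\emph{Case $k=2$.} Take a test matrix in which each column $j\ge2$ is removed by its own pair of rows. For column $2$ use the entries $7e^{2s}$ and $\frac72e^s$, and let $c=(1,z-1,0,\dots,0)$. Modulo $s^3$,
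\[
1+7e^{2s}(z-1)=8e^{7s/2},\qquad 1+\tfrac72e^s(z-1)=\tfrac92e^{7s/3}.
\]
Also $y_2=z$, and all other entries of $y$ equal $1$. We have $c'_1=0$ and $c'_2=z(\alpha+\beta s)$. Pairing the two rows with $(x-\frac72)^2$ and $(x-\frac73)^2$ gives $\alpha=4\beta$ and $\alpha=6\beta$. Hence $c'_2=0$, and the other rows remove the other columns.

\emph{Case $k\ge3$ and $K=2$.} Here $k=3$ and $g=3$. Take
\[
a_1=\one,\qquad a_2=\big(1,\tfrac85e^s,\tfrac25e^{2s}\big),\qquad y=\big(1,\tfrac25e^{-2s},\tfrac85e^{-s}\big).
\]
The space $M$ is defined by $(a_{22}-1)(x_3-x_1)=(a_{32}-1)(x_2-x_1)$. At $x=y$, both sides equal $\frac9{25}-\frac85s^2$ modulo $s^4$. So $y\in M$, and $c(0)=(2,-1)$. It remains to check that $u,su,v,sv$ are linearly independent, where
\[
u=8-5e^{-s}=3+5s-\tfrac52s^2+\tfrac56s^3,\qquad v=5e^{-2s}-2=3-10s+10s^2-\tfrac{20}3s^3 .
\]
The determinant of their coefficients is $\pm6075/4$.
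\end{proof}

We can now prove the theorem. Each generic property of $M$ that we use is unchanged when rows or columns of $A$ are multiplied by nonzero exponentials. Such rescalings of $\X$ cover an open set of real parameters, which is Zariski dense. A nonzero polynomial that vanishes on the exceptional matrices is therefore nonzero on some rescaled copy of $\X$. By invariance, the exceptional configurations lie in a proper algebraic subset of $\X$.

Let $\Z$ be the union of these subsets, of the set where $\det W_\tp=0$, of the set where $B_1=0$, and of the set where the derivative of $J_{r_0-1}$ has less than its maximal rank. The condition $B_1=0$ is proper, because $B_1=(w_{\ell j}h_{\ell j})_\bt W_\tp^{-1}$ when $H_\tp=0$. We shall use the identity
\[
\dot B=(\dot A_\bt-B\dot A_\tp)A_\tp^{-1}.
\]
It shows that $\dot J_k=0$ if and only if every column of $\dot A$ lies in $M$.

\emph{Part $(i)$.} Take $k=r_0$. If $\dot J_k=0$, Lemma~\ref{lem:rigid} gives $\dot a_j=(\alpha_j+\beta_js)a_j$ for all $j$. The first row of $H$ is fixed, so $\beta_j=0$. The row sums of $W$ are fixed, so $W\alpha=0$ and $\alpha=0$.

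\emph{Part $(ii)$.} Take $k=r$. The columns of $A'$ are nonzero and lie in $M$. By Lemma~\ref{lem:unique} they are exponential multiples of columns of $A$. These columns are distinct because $W'_\tp$ is invertible. As in part $(i)$, the normalizations of $H'$ and $W'$ force all the multipliers to equal $1$.

\emph{Part $(iii)$.} Take $k=r_0-1$ and put $d=2(K-1)-m(k-1)>0$. Let $\mathcal N=\{c:Ac\in T_1\}$. Then
\[
\dim\mathcal N\ge K(k+1)+2g-g(k+1)=2+d .
\]
Let $\mathcal N_0$ be the subspace where $c_j(0)=0$ for all $j\ge2$. For a test matrix, an element of $\mathcal N_0$ has $c_1\in E$ and $c_j=\beta_js$ for $j\ge2$. System \eqref{eq:system} then says that $\sum_{j\ge2}a_{\ell j}\beta_j$ is constant modulo $s^k$. By the Vandermonde determinant, each row can force $k-1$ of the $\beta_j$ to vanish. For a suitable test matrix, and hence generically,
\[
\dim\mathcal N_0\le2+\max\{0,K-1-m(k-1)\}<2+d .
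\]

So for $\xi\notin\Z$ there is a real $c\in\mathcal N\setminus\mathcal N_0$. Define
\[
\dot a_1=Ac-(c_1(0)+\beta s)a_1,\qquad \dot a_j=-c_j(0)a_j\quad(j\ge2),
\]
with $\beta$ chosen so that $\dot h_{11}=0$. This variation preserves the row sums, so it is tangent to $\X$. It has $\dot J_k=0$ and $\dot W\ne0$. Since $J_k$ has constant rank near $\xi$, the variation is tangent to a smooth curve in the fibre of $J_k$.

\emph{Part $(iv)$.} Take $k=r_0=r-1$ and the pair $(A,y)$ of Lemma~\ref{lem:extra}. With $y_1=1$, the equation $y_\bt=By_\tp$ consists of $m(k+1)=2(g-1)$ real equations in $2(g-1)$ real unknowns. Its derivative at $y$ is invertible. By the implicit function theorem, the solution persists on a nonempty open set of matrices with positive weights. We may assume that on this set $y(0)$ is positive, $c_2(0)\ne0$, $c_1(0)>0$, and $\gamma=c(0)/c_1(0)$ is bounded.

Multiplying the first column by a small constant makes $\gamma_2,\dots,\gamma_K$ as small as we wish. We then normalize the row sums and the first row of shifts, which does not change $\gamma$. This yields a nonempty open set $U\subset\X$.

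For $\xi\in U$, replace $a_1$ by $e^{\kappa s}y/c_1(0)$, with $\kappa$ chosen to cancel the first shift. Replace $a_j$ by $(1-\gamma_j)a_j$ for $j\ge2$. The space $M$ is unchanged. The new weight matrix is $W\Gamma$, where $\Gamma$ has first column $\gamma$ and $j$th column $(1-\gamma_j)$ times the $j$th unit vector. Since $\Gamma\one=\one$, we obtain a configuration $\xi'\in\X$ with $J_k(\xi')=J_k(\xi)$ and $0<|\Gamma^{-1}-I|<\eta$.

Finally, $J_k$ takes values in the affine space $\{B_0\one=\one\}$, whose dimension $mK(k+1)-m$ equals that of $\X$. Hence $J_k$ maps the part of $\Z'$ where it is defined to a null set. By part $(i)$, $J_k$ is a local diffeomorphism off $\Z$, so the preimage of that null set is null. Choose $\xi\in U$ outside this preimage. Then neither $\xi$ nor $\xi'$ lies in $\Z'$. \qed

\subsection{Proof of Theorem~\ref{thm:inverse}}

\begin{lemma}\label{lem:jetbound}
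In the setting of Theorem~\ref{thm:inverse}, assume only that $D=D(p,p')\le\varepsilon$. If $\varepsilon$ is small enough, then $|(W'_\tp)^{-1}|\le C$ and, for $0\le k\le r$,
\begin{equation}\label{eq:jetbound}
|J_k(\xi')-J_k(\xi)|\le C\big(\delta^{-k}D+\delta|\xi'-\xi|\big).
\end{equation}
\end{lemma}

\begin{proof}
Choose $t_0$ such that (I) holds for $f^\circ$ on $[-t_0,t_0]$, and let $\|\cdot\|$ be the norm of $L^2[-t_0,t_0]$. Then $\|\psi-\psi'\|\le CD$. Characteristic functions are bounded by one, so both $\psi_\tp$ and $W'_\tp\varphi'$ are within $C\varepsilon$ of $W^\circ_\tp\varphi^\circ$.

For a unit row vector $v$ and small $\varepsilon$, it follows that
\[
C|vW'_\tp|\ge\|vW'_\tp\varphi'\|\ge\|vW^\circ_\tp\varphi^\circ\|-C\varepsilon\ge c .
\]
This bounds $(W'_\tp)^{-1}$. Similarly, the Gram matrix of the functions $t^i\psi_\ell(t)$, for $i\le r$ and $\ell\le K$, has its least eigenvalue bounded below.

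Both configurations now lie in a fixed compact set on which the top block is invertible. Near this set, and for small $|s|$, the function $s^{-k-1}\{B(s)-\sum_{i\le k}B_is^i\}$ is analytic in $s$ and in the configuration. It is therefore Lipschitz in the configuration on the compact set, uniformly in $s$.

Let $B'$ be the transfer matrix of $\xi'$. Applying \eqref{eq:transfer} to both models gives
\[
(B-B')(\mathrm i\delta t)\,\psi_\tp=(\psi_\bt-\psi'_\bt)-B'(\mathrm i\delta t)(\psi_\tp-\psi'_\tp).
\]
The right side has norm at most $CD$. Expanding the left side and using the bound on the Gram matrix, we get
\[
\sum_{i\le k}\delta^i|B_i(\xi)-B_i(\xi')|\le C\big(D+\delta^{k+1}|\xi'-\xi|\big),
\]
which implies \eqref{eq:jetbound}.
\end{proof}

Now let $D\le\varepsilon\delta^r$. By \eqref{eq:jetbound} with $k=r$, we have $|J_r(\xi')-J_r(\xi^\circ)|\le C\varepsilon$. The configuration $\xi'$ lies in a fixed compact set on which $J_r$ is continuous. By Theorem~\ref{thm:jets}$(ii)$, a relabeling of $\xi'$ lies in any prescribed neighbourhood of $\xi^\circ$ once $\varepsilon$ is small.

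On a small enough neighbourhood, Theorem~\ref{thm:jets}$(i)$ and \eqref{eq:jetbound} give
\[
|\xi'-\xi|\le C|J_{r_0}(\xi')-J_{r_0}(\xi)|\le C\delta^{-r_0}D+C\delta|\xi'-\xi| .
\]
For small $\varepsilon$ the last term is absorbed into the left side. \qed

\subsection{Proof of Theorem~\ref{thm:threshold} and Proposition~\ref{prop:detect}}

The first lemma gives the upper bounds, and the second gives the lower bounds.

\begin{lemma}\label{lem:estimator}
Let $\delta_n\to0$ and $n\delta_n^{2r}\to\infty$, and put $\hat\xi=(\hat W,\hat\Theta/\delta_n)$. Along every regular sequence, $|\hat\xi-\xi_n|=O_P(n^{-1/2}\delta_n^{-r_0})$ after relabeling.
\end{lemma}

\begin{proof}
Let $p_n$ be the true densities and $\hat p$ those of the selected candidate. Since $\E D(p_n,\mathbb P_n)^2\le g/n$, it suffices to work on the event $D(p_n,\mathbb P_n)^2\le\Lambda/n$, for an arbitrary fixed $\Lambda$.

On this event, criterion \eqref{eq:criterion} is at most $C\delta_n/n$ at the truth, and hence also at the selected candidate. It follows that $|\hat\Theta|\le C\delta_n$ and
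\begin{equation}\label{eq:fit}
D(\hat p,\mathbb P_n)^2\le\frac{C\delta_n}{n\,(|\hat\Theta|+n^{-1/2})}\le\frac{C\delta_n}{\sqrt n}=o(\delta_n^2).
\end{equation}
Thus $D(\hat p,p_n)=o(\delta_n)$. By Lemma~\ref{lem:jetbound} with $k=1$, the matrix $B_1(\hat\xi)$ converges to $B_1(\xi)\ne0$, where $\xi=\lim\xi_n$.

The same lemma bounds $\hat W_\tp^{-1}$, and $B_1$ is linear in $H$. So $|B_1(\hat\xi)|\le C|\hat\Theta|/\delta_n$, and therefore $|\hat\Theta|\ge c\delta_n$. The first inequality in \eqref{eq:fit} now gives $D(\hat p,p_n)\le Cn^{-1/2}=o(\delta_n^r)$. Theorem~\ref{thm:inverse} completes the proof.
\end{proof}

\begin{lemma}\label{lem:alternative}
Let $f$ satisfy {\rm(O)}. There is $\eta>0$, depending only on $f$, with the following property. Let $1\le k\le r$, and let $\xi,\xi'$ lie in a fixed compact subset of $\X$ on which the top block is invertible. Let $G(s)$ be the Taylor polynomial of degree $k-1$ of $A'_\tp(s)^{-1}A_\tp(s)$. Suppose that $J_{k-1}(\xi)=J_{k-1}(\xi')$ and $|G(0)-I|<\eta$. Then, for small $\delta$, the entries of $f'=G(-\delta\,\dd/\dd y)f$ are probability densities, and
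\[
|p'_\ell-p_\ell|\le C|\xi'-\xi|\,\delta^k\,p_\ell\qquad\text{for all }\ell .
\]
\end{lemma}

\begin{proof}
Both weight matrices have unit row sums, so $G(0)\one=\one$. The derivatives of the $f_j$ integrate to zero, so each $f'_j$ integrates to one. By (O), $|f'_j-f_j|\le(C_f\eta+C\delta)f_j$, where $C_f$ depends only on $f$. This gives positivity.

Read $s$ as the operator $-\delta\,\dd/\dd y$, and $e^{sh}$ as translation by $\delta h$. Then $p'-p=(A'G-A)f$. For $0\le i<k$, Taylor's formula reads
\[
s^ie^{sh}=\sum_{a<k-i}\frac{h^a}{a!}s^{i+a}+\int_0^h\frac{(h-x)^{k-i-1}}{(k-i-1)!}\,e^{sx}s^k\,\dd x .
\]
Since $J_{k-1}(\xi)=J_{k-1}(\xi')$, we have $A'G=A$ modulo $s^k$. So the polynomial terms cancel in $A'G-A$, and only the integral remainders are left.

The coefficients of $G-I$ are $O(|\xi'-\xi|)$, and the remainder with $i=0$ is Lipschitz in $h$. Hence
\[
|p'_\ell(y)-p_\ell(y)|\le C|\xi'-\xi|\,\delta^k\max_j\sup_{|x|\le C\delta}|f_j^{(k)}(y-x)| .
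\]
By (O), each $\log f_j$ is Lipschitz and the last maximum is at most $Cp_\ell(y)$.
\end{proof}

Suppose that $n|\xi'-\xi|^2\delta^{2k}$ is bounded along a sequence of sample sizes. By Lemma~\ref{lem:alternative}, the likelihood ratio of $p'$ to $p$ for the whole sample has second moment at most $(1+C/n)^{gn}$, which is bounded. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:contiguity}
\text{events of vanishing probability under $p$ have vanishing probability under $p'$.}
\end{equation}

\emph{Theorem~\ref{thm:threshold}$(i)$.} Let $(\xi,f)$ be the limit of the regular sequence. By Lemma~\ref{lem:estimator}, $\hat W\to W$ in probability after relabeling. Moreover $q_{n,\ell j}\to w_{\ell j}f_j$ in $L^1$.

Let $\tilde p_\ell$ be the kernel density estimator of group $\ell$, with the uniform kernel and bandwidth $n^{-1/3}$. Its mean converges to $(Wf)_\ell$ in $L^1$. Its integrated variance tends to zero and the means are tight, so $\tilde p_\ell\to(Wf)_\ell$ in $L^1$ in probability. The estimator $\hat q_{\ell j}=\hat w_{\ell j}(\hat W_\tp^{-1}\tilde p_\tp)_j$, defined arbitrarily when $\hat W_\tp$ is singular, is therefore consistent.

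\emph{Theorem~\ref{thm:threshold}$(ii)$.} Suppose first that $n\delta_n^{2r_0}\not\to\infty$. Put $k=r_0$, take any $\xi\notin\Z$, and take $\xi'\ne\xi$ close to $\xi$ on the curve of Theorem~\ref{thm:jets}$(iii)$. Then $\xi'\notin\Z$, because $\Z$ is closed. In the remaining case $r=r_0+1$. We then put $k=r$ and take $\xi,\xi'$ from Theorem~\ref{thm:jets}$(iv)$. Both choices are also available when $\Z$ is enlarged to a closed null set.

In either case Lemma~\ref{lem:alternative} applies, with $G(0)$ close to $I$ and different from it. Since $W=W'G(0)$ and $W'$ has full column rank, $W'$ is not a relabeling of $W$. The shapes $f'_n$ converge in $L^1$ to $G(0)f$, which satisfies (I). So $(\xi',f'_n)$ is a regular sequence.

Along a subsequence, $n\delta_n^{2k}$ is bounded. By \eqref{eq:contiguity}, an estimator that converges to $W$ under $(\xi,f)$ also converges to $W$ under $(\xi',f'_n)$ along that subsequence. It is thus inconsistent there. \qed

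\emph{Proposition~\ref{prop:detect}.} A configuration with $H'=0$ has $B_1(\xi')=0$. By Lemma~\ref{lem:jetbound} with $k=1$, the distance $D$ from $p_n$ to the null hypothesis is eventually at least $c\delta_n$. Reject when the distance from $\mathbb P_n$ to the null hypothesis exceeds $\{g/(\alpha n)\}^{1/2}$. This test has level $\alpha$ by Markov's inequality, and its power tends to one if $n\delta_n^2\to\infty$.

For the converse, apply Lemma~\ref{lem:alternative} with $k=1$ and $\xi'=(W,0)$. Along a subsequence on which $n\delta_n^2$ is bounded, \eqref{eq:contiguity} shows that a test with power tending to one has size tending to one. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}

Part $(i)$ is Lemma~\ref{lem:estimator}. For part $(ii)$ we must invert $A$ also at frequencies beyond $1/\delta$, where it can be nearly singular. Let $\sigma(x)$ be the least singular value of $A(\mathrm ix)$.

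\begin{lemma}\label{lem:singular}
For almost every $\xi$ there are $c,C>0$ such that $\int_{-S}^S\sigma(x)^{-2}\,\dd x\le CS$ for all $S>0$, and $\sigma(x)\ge c/(1+|x|)$ for all $x\in\R$.
\end{lemma}

\begin{proof}
The claim is unaffected by rescaling the rows of $W$ or by adding constants to the columns of $H$. We may therefore drop the normalizations. We draw $W$ and $H$ independently and uniformly from boxes, with the weights bounded away from zero.

For $\omega$ on the torus of dimension $gK$, let $\Psi(\omega)$ be the inverse square of the least singular value of $(w_{\ell j}e^{\mathrm i\omega_{\ell j}})$. Then $\Psi\le\sum_jd_j^{-2}$, where $d_j$ is the distance from column $j$ to the span of the others. That span has real codimension at least four. If $\omega$ is uniform, the columns are independent, with bounded densities on bounded subsets of $\C^g$. Hence $\mathbb P(d_j<u)\le Cu^4$. It follows that $\int\Psi^{3/2}\,\dd\omega<\infty$ for almost every $W$, where $\dd\omega$ is the uniform probability measure. Fix such a $W$.

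Put $X_S=S^{-1}\int_S^{2S}\Psi(xH)\,\dd x$. The law of $xH$ on the torus has a density that is bounded uniformly over $x$ bounded away from zero. So each $X_S$ is almost surely finite.

Let $S\ge1$ and $a=1/(6gK)$. The part of $\Psi$ where $\Psi>S^a$ contributes at most $CS^{-a/2}$ to $\E X_S$. The function $\min(\Psi,S^a)$ is Lipschitz with constant $CS^{3a/2}$. By Jackson's theorem, it is uniformly within $1$ of a trigonometric polynomial of degree $CS^{3a/2}$ in each variable. This polynomial has at most $CS^{1/4}$ terms, with coefficients bounded by $1+\int\Psi\,\dd\omega$.

For a nonzero integer array $k$, the variable $\langle k,H\rangle$ has a density bounded uniformly in $k$. Therefore
\[
\E\Big|\frac1S\int_S^{2S}e^{\mathrm ix\langle k,H\rangle}\,\dd x\Big|\le\E\min\Big\{1,\frac2{S|\langle k,H\rangle|}\Big\}\le CS^{-1/2}.
\]
Combining these bounds gives
\[
\E\Big(X_S-2-\int\Psi\,\dd\omega\Big)_+\le C\big(S^{-a/2}+S^{-1/4}\big).
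\]
This is summable over $S=1,2,4,\dots$, so these $X_S$ are almost surely bounded. Since $\sigma$ is even and positive near zero, the first claim follows.

Finally, $\sigma$ is bounded and Lipschitz, so $\int_x^{x+1}\sigma^{-2}\ge c/\sigma(x)$. The second claim thus follows from the first.
\end{proof}

\emph{Part $(ii)$.} Let $\xi$ be as in Lemma~\ref{lem:singular}. Put $t_n=n^{1/(2\beta+1)}$ and $\hat A(t)=(\hat w_{\ell j}e^{\mathrm it\hat\theta_{\ell j}})$. Let $\hat\psi$ be the vector of empirical characteristic functions. Define $\hat f$ by its Fourier transform
\[
\hat\varphi(t)=\hat A(t)^+\hat\psi(t)\,\mathbb I[|t|\le t_n],
\]
where $+$ denotes the pseudoinverse. Set $\hat f=0$ if this function is not square integrable.

By part $(i)$, we may work on an event where $|\hat\xi-\xi|\le C\eta_n$. There, $\hat A(t)$ is within $C\eta_n(1+\delta_n|t|)$ of the matrix $A(\mathrm i\delta_nt)$, computed at either $\xi$ or $\xi_n$.

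We have $\eta_n(1+\delta_nt_n)^2\to0$. Indeed, $\eta_n\to0$, and when $\delta_nt_n\ge1$ the inequalities $2\le r_0\le\beta$ give
\[
\eta_n(\delta_nt_n)^2\le n^{-1/2}t_n^{r_0}\to0 .
\]
By Lemma~\ref{lem:singular}, the least singular value of $\hat A(t)$ is then at least $\sigma(\delta_nt)/2$ for $|t|\le t_n$ and large $n$. For these $t$, writing $\varphi_n$ and $\psi_n$ for the true characteristic functions,
\[
|\hat\varphi(t)-\varphi_n(t)|\le C\,\frac{|\hat\psi(t)-\psi_n(t)|}{\sigma(\delta_nt)}+C\eta_n(1+|t|)^2|\varphi_n(t)| .
\]
By Lemma~\ref{lem:singular}, the squared $L^2$ norm of the first term has mean at most $Ct_n/n=C\epsilon_n^2$. The second term has norm $O(\eta_n)$, because $\beta\ge2$. The frequencies $|t|>t_n$ contribute $O(t_n^{-\beta})=O(\epsilon_n)$. Plancherel's identity completes the proof.

\emph{Part $(iii)$.} Take $\xi'_n$ at distance $\eta_n$ from $\xi$ on the curve of Theorem~\ref{thm:jets}$(iii)$. Take $G_n$ and $f'_n$ from Lemma~\ref{lem:alternative} with $k=r_0$. The sequence $(\xi'_n,f'_n)$ is of the kind considered in part $(ii)$, and it converges to $(\xi,f)$.

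We have $|W'_n-W|\ge c\eta_n$, and hence $|G_n(0)-I|\ge c\eta_n$. In $L^2$,
\[
f'_n-f=(G_n(0)-I)f+O(\eta_n\delta_n).
\]
The $f_j$ are linearly independent, so $\max_j\|f'_{nj}-f_j\|_2\ge c\eta_n$. Relabeling does not reduce these distances for large $n$. Since $n\eta_n^2\delta_n^{2r_0}=1$, statement \eqref{eq:contiguity} rules out an error $o_P(\eta_n)$, for $W$ and for $f$, along any subsequence.

It remains to rule out an error $o_P(\epsilon_n)$ for $f$. Suppose that $\xi$, $\delta_n$, $f_2,\dots,f_K$ and all the cluster labels are known. The data then reduce to at most $gn$ draws from $f_1$. The classical lower bound for density estimation, obtained by adding small bumps to a positive continuous density $f_1\in\mathcal S^\beta$ \citep[Chapter~2]{Tsybakov}, states the following. For any estimator there is a sequence of densities, bounded in $\mathcal S^\beta$ and converging to $f_1$ in $L^1$, along which the $L^2$ error exceeds $c\epsilon_n$ with probability bounded away from zero.

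Passing to a subsequence on which one of $\epsilon_n$ and $\eta_n$ dominates the other gives the claim for their sum. \qed

\end{document}
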